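# The complex master stability function sets the perturbation tolerance of symmetrically coupled threshold-model neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the perturbation size tolerated by linearly stable synchrony scales with the number $N$ of neurons. We consider identical adaptive threshold-model neurons that fire once per period. Couplings are symmetric, of one sign, and have constant row sum, and the delay is shorter than the period. We assume that synchrony is linearly stable on every connected network of this kind. Although all coupling eigenvalues are real, the scaling is governed by the master stability function at complex arguments. We obtain the exact exponent, in the limit of small admissible excursions, (i) for the worst network, (ii) for random regular networks of fixed degree, and (iii) for translation-invariant lattices of bounded degree, where it is zero. The bounds hold for the nonlinear dynamics and for all times. In an explicit limiting regime of the neuron model, spike-triggered adaptation moves the exponent of random networks from nearly $1/2$ to $0$.

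## I. Introduction

The master stability function (MSF) [1] decides the linear stability of synchrony from the eigenvalues of the coupling matrix. Ladenbauer *et al.* [2] extended it to delay-coupled threshold-model neurons and found that random and spatially organized networks often have the same stability properties. For symmetric couplings they evaluated the MSF at real arguments only, which suffices for linear stability. Do such networks also withstand perturbations of the same size?

For inhibitory pulse-coupled oscillators with a concave rise function, the first-order return maps are stochastic matrices, so they never increase the largest perturbation [3]. Adaptation can destroy this positivity. Amplification in stable networks is known from vehicle strings [4] and from non-normal coupling matrices [5,6], and higher-order consensus can lose linear stability as a network grows [7]. For wave trains on the line, nonlinear stability against bounded perturbations was proved in [8]. To our knowledge, the sharp size dependence of nonlinear tolerance has not been determined for symmetric networks.

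Here we compute its exponent for single populations with symmetric couplings of one sign. Two networks of the same neurons, with the same degree and weights, can both be linearly stable while their tolerances differ by almost a factor $\sqrt N$. The main step is a nonlinear $\ell^p$ estimate that is uniform over these networks, needs no spectral gap, and holds for all $p>2$ below a sharp critical value.

> **Summary.** A reciprocally wired network can act as a funnel. Tiny timing errors, spread over many neurons, are passed to ever smaller groups and grow at each step. The eigenvalues of the network do not reveal this. For the networks considered here, the power law of the effect can be read off by fitting ellipses into the stable region of the master stability function.

## II. Network model

We use the adaptive exponential integrate-and-fire (aEIF) network of [2], with the summed synaptic input $u_i$ as a state variable:

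$$
\dot V_i=-V_i+e^{V_i}-w_i+I+\lambda u_i,\qquad \tau_w\dot w_i=aV_i-w_i,\qquad \tau_s\dot u_i=-u_i. \tag{1}
$$

When $V_j$ reaches $V_{th}$, it is reset to $V_r$ and $w_j$ increases by $b$. After a delay $\tau$, each $u_i$ increases by $c_{ij}$. Throughout, the matrix $C=(c_{ij})$ is **symmetric and nonnegative with unit row sums**. The sign of $\lambda$ selects excitation or inhibition.

We assume a synchronous orbit with one spike per period $T$, with $0<\tau<T$ and with $\dot V>0$ at threshold. Let neuron $i$ fire at the times $nT+\theta_i(n)$. Let $y_i(n)\in\mathbb R^2$ be the deviation of $(w_i,u_i)$ from its synchronous value just after this spike. We put $q_i=(\theta_i,y_i)$ and $\mathbf e=(1,0,0)^T$. An initial perturbation is any small $q(0)$, with no earlier spikes in transit.

Norms $\|\cdot\|_p$ are unnormalized $\ell^p$ norms over the neurons. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$ or $C$.

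**Lemma 1.** *There are $\varepsilon_1>0$, a real $3\times3$ matrix $M$ and a vector $\mathbf h$, all independent of the network, such that $M\mathbf e+\mathbf h=\mathbf e$ and, whenever $\|q(n)\|_\infty\le\varepsilon_1$,*

$$
q_i(n+1)=Mq_i(n)+\mathbf h\,(C\theta(n))_i+R_i(n),\qquad |R_i|\lesssim g_i:=|y_i|^2+\sum_jc_{ij}(\theta_j-\theta_i)^2. \tag{2}
$$

The proof is in Appendix I. We write $G$ for the linear part of the map (2).

For $0<\varepsilon\le\varepsilon_1$, the **tolerance** of the network is

$$
\delta(C,\varepsilon)=\sup\{\delta:\ \|q(0)\|_\infty\le\delta\ \Rightarrow\ \|q(n)\|_\infty\le\varepsilon\text{ for all }n\ge0\}.
$$

A sequence of tolerances $\delta_N(\varepsilon)$ has **exponent** $\alpha$ if for every $\eta>0$ there is $\varepsilon_0>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0)$ and all large $N$,

$$
N^{-\alpha-\eta}\le\delta_N(\varepsilon)\le N^{-\alpha+\eta}. \tag{3}
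$$

## III. Master stability function at complex arguments

A mode with coupling eigenvalue $\gamma$ is propagated over one period by $M(\gamma)=M+\gamma\mathbf h\mathbf e^T$. The MSF is $\Lambda(\gamma)=T^{-1}\log\rho(M(\gamma))$, where $\rho$ is the spectral radius. Our standing hypothesis makes synchrony linearly stable on every connected network of Sec. II.

**(H)** *The eigenvalue $1$ of $M(1)$ is simple, its other eigenvalues have modulus less than $1$, and $\Lambda(\gamma)<0$ for $-1\le\gamma<1$.*

In particular $\rho(M)<1$. The function

$$
K(\zeta)=\zeta\,\mathbf e^T(1-\zeta M)^{-1}\mathbf h=\sum_{k\ge1}\kappa_k\zeta^k
$$

is therefore holomorphic near the closed unit disc. It satisfies $K(1)=1$ and $\det(1-\zeta M(\gamma))=\det(1-\zeta M)(1-\gamma K(\zeta))$. Hence

$$
\Lambda(\gamma)\ge0\iff \gamma K(\zeta)=1\text{ for some }|\zeta|\le1, \tag{4}
$$

and likewise with both inequalities strict. Put $\mu=K'(1)$, which is nonzero by simplicity. The multiplier near $1$ equals $1+(\gamma-1)/\mu+O(|\gamma-1|^2)$, so (H) gives $\mu>0$.

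For $s\ge0$ and $0\le\beta\le1$, let $E(s,\beta)$ be the filled ellipse bounded by the curve

$$
\varphi\mapsto\frac{\cosh(\beta s+\mathrm i\varphi)}{\cosh s}.
$$

It is a real segment for $\beta=0$, and it grows with $\beta$ when $s>0$. For $s>0$ we define

$$
\beta(s)=\sup\{\beta<1:\Lambda<0\text{ on }E(s,\beta)\},\qquad \alpha(s)=\frac{1-\beta(s)}2,\qquad \alpha_*=\sup_{s>0}\alpha(s). \tag{5}
$$

## IV. Tolerance of synchrony for three classes of networks

**Theorem 1.** *Under the assumptions of Sec. II and (H), we have $\alpha_*<1/2$, and the following hold.*

*(a) Worst case. The infimum of $\delta(C,\varepsilon)$ over all networks of $N$ neurons has exponent $\alpha_*$. The same is true of the infimum over connected networks without autapses.*

*(b) Random networks. Fix $d\ge3$ and put $s_d=\frac12\log(d-1)$. Consider $d$-regular graphs with weights $1/d$ such that all eigenvalues of $C$, except one copy of $1$, have modulus at most $2\sqrt{d-1}/d+o(1)$. Their tolerance has exponent $\alpha(s_d)$. In particular, uniformly random $d$-regular graphs satisfy (3) with $\alpha=\alpha(s_d)$ with probability tending to one.*

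*(c) Lattices. Suppose the neurons are indexed by a finite abelian group, $c_{ij}$ depends only on $i-j$, and each neuron has at most $d$ inputs, with $d$ fixed. Then the tolerance has exponent $0$.*

The last assertion of (b) follows from Friedman's theorem [9]: for fixed $d\ge3$ and $\nu>0$, the nontrivial adjacency eigenvalues of a random $d$-regular graph have modulus at most $2\sqrt{d-1}+\nu$ with probability tending to one.

The lower bounds in (3) follow from $\|q\|_p\le N^{1/p}\|q\|_\infty$ and the next result, which is proved in Appendix II.

**Theorem 2.** *Under the same assumptions, let $2<p<\infty$. Consider all networks if $1/p>\alpha_*$, the sufficiently large networks in (b) if $1/p>\alpha(s_d)$, or the networks in (c). In each case there are constants $c_p,K_p>0$, common to these networks, such that $\sup_n\|G^n\|_{p\to p}\le K_p$ and, for the nonlinear dynamics,*

$$
\|q(0)\|_p\le c_p\quad\Longrightarrow\quad\sup_n\|q(n)\|_p\le K_p\|q(0)\|_p .
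$$

Thus a perturbation of $k$ neurons stays small if its amplitude is a small multiple of $k^{-1/p}$, however large the surrounding network. By Theorem 1(a), the nonlinear estimate cannot hold for all networks when $1/p<\alpha_*$.

The upper bounds are proved in Appendix III. To see the mechanism, arrange the neurons in layers whose sizes grow by a factor $e^{2s}$. With symmetric weights, a neuron then receives more input from the larger adjacent layer than from the smaller one. Perturbations that are constant on layers see a biased chain, whose symbol traces the boundary of $E(s,1)$. If this ellipse reaches into the unstable region, they can grow on their way to the smallest layer.

## V. Tolerance for networks of adaptive neurons

Let $\Delta=V_{th}-V_r$. Appendix IV treats a limit of Eq. (1) with strong subthreshold adaptation and fast inhibition of total strength $J>0$. With $B>0$ the rescaled spike-triggered adaptation, the stable region in this limit is

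$$
\frac{(J\operatorname{Re}\gamma+\Delta)^2}{(J+\Delta)^2}+\frac{(J\operatorname{Im}\gamma)^2}{B^2}<1. \tag{6}
$$

Its intersection with the real axis contains $[-1,1)$ and does not depend on $B$. Every connected network is therefore linearly stable for every $B$.

The height of the region is $B/J$, while $E(s,\beta)$ has height $\sinh(\beta s)/\cosh s$. Hence

$$
\alpha(s)\ge\frac12\left(1-\frac{\operatorname{arsinh}\big((B/J)\cosh s\big)}{s}\right). \tag{7}
$$

For $s=s_d$ this bound is positive when $B/J<1-2/d$, and it tends to $1/2$ as $B\to0$. On the other hand, $\alpha_*=0$ when $B^2>J(J+\Delta)$. Both behaviors persist near the limit.

**Corollary.** *For every $d\ge3$ and $\alpha_0<1/2$ there are parameters of Eq. (1) that satisfy the assumptions of Theorem 1 and give $\alpha(s_d)>\alpha_0$. They can be chosen so that a change of $b$ and $I$ alone yields parameters that again satisfy the assumptions and give $\alpha_*=0$.*

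These parameters are chosen for solvability. We make no claim about the exponents at the values simulated in [2].

## VI. Conclusion

For the networks of Sec. II, the MSF on the real axis decides whether synchrony is linearly stable. The MSF off the axis determines how the tolerance scales with network size. This second property separates random networks from lattices, and it can depend on adaptation even where linear stability does not.

Our results concern excursions of a fixed small size under the least favorable perturbation. They do not decide whether the network returns to synchrony afterwards. An exponent of zero also leaves room for decay slower than any power of $N$. Bursting, cluster states, couplings of mixed sign, and the exponent of disordered spatial maps are not treated here.

## Appendix I: Return map for spike times

Measure time from the $n$th spike of neuron $i$, and put $x_j=\theta_j(n)-\theta_i(n)$. For small perturbations, the spikes of the $n$th volley arrive at the times $\tau+x_j$, which stay away from $0$ and $T$.

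Let $U(t)$ be the integral over $[0,t]$ of the deviation of $u_i$ from the synchronous input. With $S(t)=\tau_s\max(1-e^{-t/\tau_s},0)$, we have, until the next volley arrives,

$$
U(t)=y_{i,2}S(t)+\sum_jc_{ij}\,[S(t-\tau-x_j)-S(t-\tau)].
$$

Thus $|U|\lesssim g_i^{1/2}$. The Taylor remainder $S(t-x)-S(t)+xS'(t)$ is $O(x^2)$ for $|t|>|x|$ and $O(|x|)$ otherwise. So $U$ is linear in $(y_i,\sum_jc_{ij}x_j)$ up to an error that is $O(g_i)$ in $L^1$, and also $O(g_i)$ pointwise near $T$.

The pair $(V_i-\lambda U,w_i)$ solves a differential equation whose right side is smooth in the state and in $U$. Continue this solution slightly beyond $T$ without reset. By Gronwall's inequality, its deviation from the synchronous solution is $O(g_i^{1/2})$, and it equals the linearized deviation up to $O(g_i)$. In particular, no neuron reaches threshold before a small neighborhood of $T$.

Near $T$, the slope $\dot V_i$ differs from its positive synchronous value by $O(g_i^{1/2})$. Hence the crossing time and the new values of $(w_i,u_i)$ deviate by linear functions of $(y_i,(C\theta)_i-\theta_i)$, up to $O(g_i)$. This is (2). Only differences of spike times enter, which gives $M\mathbf e+\mathbf h=\mathbf e$. ∎

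## Appendix II: Uniform estimates in $\ell^p$

We combine a frequency-domain multiplier of Popov type [10] with an inequality for a single pair of neurons. Reduction to two-point inequalities is familiar from the $L^p$ theory of symmetric Markov semigroups [11,12]. Here it is applied to time-averaged amplitudes. The resulting dissipation absorbs the nonlinear term in (2).

### A. A convex region and a multiplier

For $0<\beta<1$ let $W_\beta=\bigcup_{s\ge0}E(s,\beta)$. Note that $E(0,\beta)=[-1,1]$.

**Lemma 2.** *The set $W_\beta$ is compact and convex, and its points satisfy $\operatorname{Re}\gamma+\sqrt{\beta^{-2}-1}\,|\operatorname{Im}\gamma|\le1$.*

*Proof.* The ellipses vary continuously and shrink to $0$ as $s\to\infty$, which gives compactness. The squared support function of $E(s,\beta)$ in the direction $e^{\mathrm i\varphi}$ is

$$
\frac{\cos^2\varphi+\sinh^2\beta s}{\cosh^2s}. \tag{A.1}
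$$

Taking $\cos\varphi=\beta$ and using $\sinh\beta s\le\beta\sinh s$ gives the stated inequality.

The numerator of (A.1) is a strictly concave function of the denominator, since its derivative $\beta\sinh(2\beta s)/\sinh(2s)$ decreases strictly. So (A.1) has a unique maximizer $s$. If this maximizer is $0$, then $\cos\varphi\ne0$. Every supporting line therefore meets $W_\beta$ in exactly one point, and the boundary of the convex hull lies in $W_\beta$. Since $W_\beta$ is star-shaped about $0$, it equals its convex hull. ∎

The expansion of the multiplier in Sec. III and Lemma 2 show that $\Lambda<0$ on $W_{1/2}\setminus\{1\}$ near $1$. As $\beta\to0$, the sets $W_\beta$ shrink to $[-1,1]$. By (H) and continuity,

$$
\Lambda<0\quad\text{on }W_\beta\setminus\{1\} \tag{A.2}
$$

for all small $\beta$. This proves $\alpha_*<1/2$. By (5), property (A.2) holds for $\beta=1-2/p$ whenever $\alpha_*<1/p<1/2$. We fix this $\beta$ in Parts A–C, and abbreviate $K=K(e^{\mathrm i\omega})$ for $|\omega|\le\pi$.

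**Lemma 3.** *If (A.2) holds, there is a smooth $2\pi$-periodic function $m$, with $\operatorname{Re}m=1$ and $m(-\omega)=\overline{m(\omega)}$, such that*

$$
\operatorname{Re}[m(1-\gamma K)]>0\quad\text{for }\gamma\in W_\beta,\ (\omega,\gamma)\ne(0,1),\qquad \operatorname{Re}[m(1-K)]\gtrsim\omega^2. \tag{A.3}
$$

*Proof.* For $\omega\ne0$, the compact convex set $1-KW_\beta$ contains $1$. It omits $0$ by (4), (A.2) and (H). Separation shows that the real numbers $k$ for which $m=1+\mathrm ik$ satisfies the first inequality form a nonempty open interval. Each such $k$ also works at nearby frequencies.

Near $\omega=0$ take $k=k_1\omega$ and write $1-\gamma K=(1-K)+K(1-\gamma)$. The first summand contributes $\operatorname{Re}(1-K)+k_1\omega\operatorname{Im}K$. This is at least $\omega^2$ if $k_1$ is large and then $\omega$ is small, because $\mu>0$. The second summand contributes a nonnegative amount for small $\omega$, by the inequality in Lemma 2.

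Patch these choices with a partition of unity. Finally replace $k$ by its odd part, which is allowed because $-k(-\omega)$ is admissible too. ∎

### B. The energy inequality

A *filter* is a real sequence $(l_k)_{k\in\mathbb Z}$ that decays faster than every power. Its symbol is $\sum_k l_ke^{\mathrm ik\omega}$. We also write $m$ for the filter with symbol $m$, and put $\chi=m*\kappa$ and $\psi=m-\chi$. Then $\sum\chi_k=1$ and $\sum\psi_k=0$. Let $\partial x(n)=x(n)-x(n-1)$.

Consider the forced linear system

$$
q(n)=Gq(n-1)+\sigma(n),\qquad q(n)=0\text{ for }n<0, \tag{A.4}
$$

where $\sigma$ is supported on finitely many times $n\ge0$. Its first component satisfies

$$
\theta=\kappa*C\theta+f,\qquad f_i(n)=\sum_{k\ge0}\mathbf e^TM^k\sigma_i(n-k).
$$

For a small $\nu>0$ and $t\in\mathbb Z$ define

$$
\Phi(n)=(1+\nu^2n^2)^{-2},\qquad \langle x,x'\rangle_t=\sum_n\Phi(t-n)x(n)x'(n),
$$

and let $|x|_t$ be the associated norm. We have $\Phi(n+k)/\Phi(n)=1+O(\nu(1+|k|)^4)$. Until $\nu$ is fixed, all constants are uniform in small $\nu$. Put

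$$
A_i(t)=|\theta_i|_t,\qquad P_i=A_i^{p-2},\qquad E_{ij}=|\theta_i-\theta_j|_t^2+|\partial\theta_i|_t^2+|\partial\theta_j|_t^2,
$$

$$
\mathcal S=\sup_t\|A(t)\|_p,\qquad \mathcal D=\sum_t\sum_{i,j}c_{ij}(P_i+P_j)E_{ij}.
$$

Both $\mathcal S$ and $\mathcal D$ are finite. Indeed, by (H) and diagonalization of $C$, the vector $\theta(n)$ converges exponentially to a vector that is constant along edges.

**Lemma 4.** *For sufficiently small $\nu$,*

$$
\mathcal S^p+\mathcal D\lesssim\sum_t\sum_iP_i\,|\langle\theta_i,m*f_i\rangle_t|. \tag{A.5}
$$

*Proof.* **Step 1: decomposition.** Let $D[x]=-\frac12\sum_k\psi_k|x-x(\cdot-k)|_t^2$. Polarization gives

$$
\langle x,\psi*x\rangle_t=\tfrac12\sum_k\psi_k|x|_{t-k}^2+D[x]. \tag{A.6}
$$

Also $m*f_i=\psi*\theta_i+\sum_jc_{ij}\,\chi*(\theta_i-\theta_j)$. By symmetry of $C$,

$$
\sum_iP_i\langle\theta_i,m*f_i\rangle_t=\tfrac12\sum_iP_i\,(\psi*A_i^2)+\tfrac12\sum_{i,j}c_{ij}B_{ij}, \tag{A.7}
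$$

where

$$
B_{ij}=P_iD[\theta_i]+P_jD[\theta_j]+\langle P_i\theta_i-P_j\theta_j,\chi*(\theta_i-\theta_j)\rangle_t .
$$

Write $\tilde x=\Phi(t-\cdot)^{1/2}x$. The slow variation of $\Phi$ gives, for any fixed filter $l$,

$$
\langle x,l*x'\rangle_t=(\tilde x,l*\tilde x')_{\ell^2}+O(\nu)|x|_t|x'|_t,\qquad D[x]=\langle x,\psi*x\rangle_t+O(\nu)|x|_t^2. \tag{A.8}
$$

Moreover, for small $\nu$,

$$
D[x]\asymp|\partial x|_t^2. \tag{A.9}
$$

To see this, write $x-x(\cdot-k)$ as a sum of translates of $\pm\partial x$. Then $D[x]$ is a quadratic form in these translates with rapidly decaying coefficients. Moving $\Phi^{1/2}$ through the translations costs $O(\nu)|\partial x|_t^2$. The resulting unweighted form has symbol $\operatorname{Re}[m(1-K)]/|1-e^{\mathrm i\omega}|^2$, which lies between two positive constants by (A.3).

**Step 2: one pair of neurons.** We claim that

$$
B_{ij}\gtrsim(P_i+P_j)E_{ij}. \tag{A.10}
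$$

Assume $A_j\ge A_i$. If $A_i=0$, then $B_{ij}=(1+O(\nu))A_j^p$ by (A.8), and the claim holds. Otherwise write $A_j/A_i=e^{2s/p}$, so that $P_j/P_i=e^{2\beta s}$. We distinguish two cases by a small constant $s_0$.

*Case $s\le s_0$.* Put $v=(\theta_i+\theta_j)/2$, $x=(\theta_i-\theta_j)/2$ and $P=(P_i+P_j)/2$. Then $E_{ij}\asymp|\partial v|_t^2+|x|_t^2$ and

$$
B_{ij}=2P\big(D[v]+D[x]+2\langle x,\chi*x\rangle_t\big)+2(P_i-P_j)\langle v,\chi*x\rangle_t+O(s_0)PE_{ij}.
$$

The filter $\psi+2\chi$ has symbol $m(1+K)$, whose real part is positive by (A.3) at $\gamma=-1$. By (A.8) and (A.9), the first term is therefore $\gtrsim PE_{ij}$.

In the second term, replace $v(n)x(n-k)$ by $v(n-k)x(n-k)$ and then shift the window. This gives

$$
\langle v,\chi*x\rangle_t=\langle v,x\rangle_t+O\big((|\partial v|_t+\nu A_j)|x|_t\big).
$$

The main part has a favorable sign, since $4(P_i-P_j)\langle v,x\rangle_t=(P_i-P_j)(A_i^2-A_j^2)\ge0$. From $|A_i-A_j|\le2|x|_t$ we get $|P_i-P_j|\lesssim P\min(s_0,|x|_t/A_j)$. The error thus contributes $O(s_0+\nu)PE_{ij}$. We fix $s_0$ so small that (A.10) follows for all small $\nu$.

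*Case $s>s_0$.* Let $X_i(\omega)$ be the Fourier series of $P_i^{1/2}\tilde\theta_i$, so that $\int|X_i|^2=A_i^p$ for the measure $d\omega/2\pi$. By (A.8) and $\operatorname{Re}m=1$,

$$
B_{ij}=\int\Big(|X_i|^2+|X_j|^2-\operatorname{Re}\big[mK(e^{-\beta s}\overline{X_i}X_j+e^{\beta s}\overline{X_j}X_i)\big]\Big)+O(\nu)A_j^p .
$$

With $\varphi=\arg(\overline{X_j}X_i)$, the inner parenthesis equals

$$
2|X_i||X_j|\,\gamma_\omega\cosh s,\qquad \gamma_\omega=\frac{\cosh(\beta s+\mathrm i\varphi)}{\cosh s}\in W_\beta .
$$

Here $|\gamma_\omega|\le\cosh(\beta s_0)/\cosh s_0<1$. By (A.3) and compactness, $\operatorname{Re}(mK\gamma_\omega)\le1-c$ for some $c=c(s_0)\in(0,1)$. Now use the Cauchy–Schwarz inequality and the identity $2(A_iA_j)^{p/2}\cosh s=A_i^p+A_j^p$. We obtain $B_{ij}\ge(c-O(\nu))(A_i^p+A_j^p)$. Since $E_{ij}\lesssim A_j^2$, this proves (A.10) for small $\nu$.

**Step 3: the remaining term.** For a neuron with $A_i\ne0$ put $r_k=A_i(t-k)/A_i(t)$. Then $P_i(\psi*A_i^2)=A_i^p\sum_k\psi_k(r_k^2-1)$. For all $r>0$,

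$$
r^2-1=\frac2p(r^p-1)-\frac{4(p-2)}{p^2}(r^{p/2}-1)^2+O\big(|r-1|^3(1+r)^p\big).
$$

Up to factors polynomial in $k$, the quantity $|r_k-1|$ is bounded both by $\nu$ and by $|\partial\theta_i|_t/A_i$. The second bound is the triangle inequality, because $A_i(t-k)=|\theta_i(\cdot-k)|_t$. The remainder therefore contributes $O(\nu)P_i|\partial\theta_i|_t^2$, which (A.10) absorbs. With $F=\sum_iA_i^p$ and $Y_i=A_i^{p/2}$, Eq. (A.7) gives

$$
\sum_iP_i\langle\theta_i,m*f_i\rangle_t\ge\frac1p(\psi*F)(t)+Z(t)+c'\sum_{i,j}c_{ij}(P_i+P_j)E_{ij}, \tag{A.11}
$$

where $c'>0$ and

$$
Z(t)=-\frac{2(p-2)}{p^2}\sum_{i,k}\psi_k\big(Y_i(t-k)-Y_i(t)\big)^2 .
$$

The bounds on $r_k$ show that $\partial Y_i\in\ell^2$ and $\sum_t|Z(t)|\lesssim\mathcal D$. The unweighted version of (A.9) gives $\sum_tZ(t)\ge0$.

Finally, $\psi=\partial\psi^\flat$ for a filter $\psi^\flat$ with sum $\mu$, and $F(t)\to0$ as $t\to-\infty$. Hence

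$$
\sum_{t\le t_1}(\psi*F)(t)=(\psi^\flat*F)(t_1)=(\mu+O(\nu))F(t_1).
$$

Sum (A.11) over $t\le t_1$. Letting $t_1\to\infty$ bounds $\mathcal D$ by the right side of (A.5). For finite $t_1$, the estimate $\sum|Z|\lesssim\mathcal D$ then bounds $F(t_1)$. ∎

### C. Proof of Theorem 2 for arbitrary networks

Fix $\nu$ and put $I_0=\|\sigma(0)\|_p$. Suppose first that the solution of (A.4) satisfies

$$
\|q(n)\|_\infty\le\varepsilon,\qquad |\sigma_i(n+1)|\lesssim g_i(n)\qquad\text{for all }n\ge0, \tag{A.12}
$$

with the constant of Lemma 1. The vector $\bar y_i=(0,y_i)$ obeys

$$
\bar y_i(n)=M\bar y_i(n-1)-\mathbf e\,\partial\theta_i(n)+\mathbf h\,(C\theta-\theta)_i(n-1)+\sigma_i(n).
$$

Since $\rho(M)<1$ and $g_i\lesssim\varepsilon^2$, this implies

$$
(\Phi*g_i)(t)\lesssim\sum_jc_{ij}E_{ij}+\Phi(t)|\sigma_i(0)|^2+\varepsilon^2(\Phi*g_i)(t).
$$

For small $\varepsilon$ the last term is absorbed. Separating the source at time $0$ from the later ones also gives

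$$
|\langle\theta_i,m*f_i\rangle_t|\lesssim A_i\,\Phi(t)^{1/2}|\sigma_i(0)|+\varepsilon\,(\Phi*g_i)(t).
$$

As $\Phi^{1/2}$ is summable, Lemma 4 and Hölder's inequality yield

$$
\mathcal S^p+\mathcal D\lesssim\mathcal S^{p-1}I_0+\mathcal S^{p-2}I_0^2+\varepsilon\mathcal D .
$$

So $\|\theta(n)\|_p\le\mathcal S\lesssim I_0$ for small $\varepsilon$. From (A.4) and $\|g\|_p\lesssim\varepsilon\|q\|_p$ we get $\sup\|q\|_p\lesssim\mathcal S+I_0+\varepsilon\sup\|q\|_p$. For a fixed small $\varepsilon$, therefore,

$$
\sup_n\|q(n)\|_p\le K_pI_0. \tag{A.13}
$$

Taking $\sigma(n)=0$ for $n\ge1$ and scaling proves $\|G^n\|_{p\to p}\le K_p$.

It remains to remove the assumption (A.12). Let $q^{(k)}$ solve (A.4) with $\sigma(0)=q(0)$, with $\sigma(n)=R(n-1)$ for $1\le n\le k$, and with no later source. It agrees with the nonlinear solution up to time $k$. Suppose $q^{(k)}$ satisfies (A.13), as it does for $k=0$. For small $I_0$, Lemma 1 applies at time $k$ and gives $\|R(k)\|_p\lesssim I_0^2$. The linear bound then shows

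$$
\sup_n\|q^{(k+1)}(n)\|_p\le K_pI_0+O(I_0^2)\le\varepsilon .
$$

Thus $q^{(k+1)}$ satisfies (A.12), and hence (A.13). The smallness required of $I_0$ does not depend on $k$, so induction completes the proof. ∎

### D. Proof of Theorem 2 for lattices

Let $p>2$ be arbitrary, and construct $m$ from any small $\beta$ satisfying (A.2). The relation between $\beta$ and $p$ was used only in the case $s>s_0$ of Step 2. We arrange that this case never occurs.

Let $o_1,\dots,o_d$ include all input offsets. Put $X=\sum_k n_ko_k$, where the $n_k$ are independent integers with probabilities proportional to $e^{-\nu'|n|}$, and $\nu'=4s_0/p$. Shifting the argument by an offset changes the probability function of $X$ by at most a factor $e^{\nu'}$. Also $\Pr(X=0)$ is bounded below in terms of $d$ and $\nu'$.

By translation invariance, the random sequences $q_{i+X}$ solve (A.4) with sources $\sigma_{i+X}$. Repeat Parts B and C for them with the inner product $\mathbb E\langle\cdot,\cdot\rangle_t$. Replace $g_i$ and $|\sigma_i(0)|^2$ by their averages. All steps used remain valid for this inner product.

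For neighbors we now have $A_j^2\le e^{\nu'}A_i^2$, so $s\le s_0$. Jensen's inequality bounds the $\ell^p$ norm of $(\mathbb E|\sigma_{i+X}(0)|^2)^{1/2}$ by $I_0$. The lower bound on $\Pr(X=0)$ gives $|\theta_i(n)|\lesssim A_i(n)$. Hence (A.13) and the induction follow as before. ∎

### E. Proof of Theorem 2 for regular graphs

The ellipses $E(s_d,\beta)$ are the classical $\ell^p$ spectra of the regular tree [13]. The $L^p$ analysis of nonbacktracking walks used below is also known for expanders [14,15].

Put $s=s_d$, so that $d=2e^s\cosh s$. Parametrize

$$
\gamma=\frac{\xi+\xi^{-1}}{2\cosh s},\qquad|\xi|>1. \tag{A.14}
$$

The boundary of $E(s,\beta)$ corresponds to $|\xi|=e^{\beta s}$. Let the matrix $\mathcal N_k$ count nonbacktracking walks of length $k$, and let $\Pi$ be the orthogonal projection onto constant vectors. The standard recurrence for $\mathcal N_k$ gives, for large $\xi$,

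$$
(\gamma-C)^{-1}=\frac{td}{1-t^2}\sum_{k\ge0}t^k\mathcal N_k,\qquad t=e^{-s}/\xi. \tag{A.15}
$$

Fix a small $\nu>0$. For large $N$, the spectral assumption and Cauchy's estimate on $|\xi|=e^\nu$ give

$$
\|\mathcal N_k(1-\Pi)\|_{2\to2}\lesssim e^{(s+\nu)k}. \tag{A.16}
$$

Counting walks gives the bound $O(e^{2sk})$ on $\ell^\infty$. By Riesz–Thorin interpolation, the norm on $\ell^p$ is $O(e^{((1+\beta)s+\nu)k})$, where $\beta=1-2/p$.

If $1/p>\alpha(s)$, choose $\beta<\beta'<\beta(s)$ and $\nu<(\beta'-\beta)s$. By (A.15), the operator $(\gamma-C)^{-1}(1-\Pi)$ is uniformly bounded on $\ell^p$ along the boundary of $E(s,\beta')$. On this curve $M(\gamma)^n$ decays exponentially, uniformly in $\gamma$. Cauchy's formula shows that $G^n$ decays exponentially on vectors of mean zero. On constant vectors it acts as $M(1)^n$.

Consequently $G^n$ converges exponentially in $\ell^p$, uniformly in $N$, to a uniformly bounded projection onto common time shifts. Let $q^\perp$ be the complementary component of $q$. The function $g$ is invariant under common shifts, so $\|R\|_p\lesssim\|q^\perp\|_p^2$. For small data, variation of constants and induction give $\|q^\perp(n)\|_p\lesssim\varrho^n\|q(0)\|_p$ with some $\varrho<1$. The increments of the common shift are then summable, and the claim follows. ∎

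## Appendix III: Amplification of small perturbations

The upper bound in (3) is trivial for exponent $0$, so we assume that the exponent is positive.

### A. From the resolvent to a nonlinear excursion

As in the instability argument of [16], we compare the nonlinear solution with a growing linear one. Here there is no growing eigenmode, and we obtain the comparison by a maximization in a weak $\ell^p$ norm.

**Lemma 5.** *Let $0<\alpha<1/2$ and $0<\eta<1/2-\alpha$. Consider a sequence of networks for which $G^n$ is uniformly bounded on $\ell^p$ for each $1/p\in(\alpha,1/2)$. Suppose that $\Lambda>0$ on a fixed compact set $\Gamma$, and that*

$$
\max_{\gamma\in\Gamma}\|(\gamma-C)^{-1}\|_{\infty\to\infty}\ge N^{\alpha-\eta}.
$$

*Then $\delta(C,\varepsilon)\lesssim N^{-\alpha+3\eta}$ for all $\varepsilon$ below a threshold independent of $N$.*

*Proof.* For $\gamma\in\Gamma$, take a unit eigenvector $\mathbf v$ of $M(\gamma)$ whose eigenvalue $z$ has maximal modulus. Choose $\varrho<1$ so that $\varrho|z|>1$ uniformly on $\Gamma$. For any vector $x$,

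$$
(z-G)(x\otimes\mathbf v)=(\mathbf e^T\mathbf v)\,(\gamma-C)x\otimes\mathbf h .
$$

Since $(z-G)^{-1}=\sum_nz^{-n-1}G^n$, we get $\sup_n\varrho^n\|G^n\|_{\infty\to\infty}\gtrsim N^{\alpha-\eta}$. So there is a real linear solution $x(n)=G^nx(0)$ with $\|x(0)\|_\infty=1$ and $\sup_n\varrho^n\|x(n)\|_\infty\gtrsim N^{\alpha-\eta}$.

Let $x_k^*$ be the $k$th largest of the numbers $|x_i|$, and put $[x]_\vartheta=\max_kk^\vartheta x_k^*$. We take $\vartheta=\alpha+\eta$. The quantity $[\cdot]_\vartheta$ is equivalent to a norm. By real interpolation [17], an operator bounded on two $\ell^p$ spaces is bounded on each weak $\ell^p$ space strictly between them. Thus $G^n$ and $C$ are uniformly bounded for $[\cdot]_\vartheta$.

Choose $(k_0,n_0)$ to maximize $\varrho^nk^{\vartheta/2}x_k^*(n)$, and put $X=x_{k_0}^*(n_0)$. Then $k_0^{\vartheta/2}X\gtrsim N^{\alpha-\eta}$, while $k_0^\vartheta X\lesssim[x(0)]_\vartheta\le N^\vartheta$. Squaring the first inequality and dividing by the second gives $X\gtrsim N^{\alpha-3\eta}$.

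Let $\hat q=(2\varepsilon/X)x$, and let $q$ be the nonlinear solution with $q(0)=\hat q(0)$. Suppose that $\|q(n)\|_\infty\le\varepsilon$ for $n\le n_0$, and put $r=q-\hat q$. Pointwise,

$$
|q|^2\le4|\hat q|^2+2\varepsilon|r|,\qquad |R|\lesssim|q|^2+C|q|^2 .
$$

By the choice of $(k_0,n_0)$,

$$
[\,|\hat q(n)|^2]_\vartheta=[\hat q(n)]_{\vartheta/2}^2\le4\varepsilon^2k_0^\vartheta\varrho^{2(n_0-n)} .
$$

Variation of constants therefore gives, for $n\le n_0$,

$$
[r(n)]_\vartheta\lesssim\sum_{n'<n}\Big(\varepsilon^2k_0^\vartheta\varrho^{2(n_0-n')}+\varepsilon[r(n')]_\vartheta\Big).
$$

Divide by $\varrho^{2(n_0-n)}$ and take the maximum over $n\le n_0$. For small $\varepsilon$ the last term is absorbed, and $[r(n_0)]_\vartheta\lesssim\varepsilon^2k_0^\vartheta$. But $|\hat q_i(n_0)|\ge2\varepsilon$ for at least $k_0$ neurons, so $[r(n_0)]_\vartheta\ge\varepsilon k_0^\vartheta$. This is a contradiction for small $\varepsilon$. Hence $\delta(C,\varepsilon)\le2\varepsilon/X$. ∎

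To apply the lemma, let $\alpha(s)>0$ and $\beta(s)<\beta<1$. By compactness, $E(s,\beta(s))$ contains a point with $\Lambda\ge0$. Moving $\zeta$ inward in (4) gives a point with $\Lambda>0$ in the interior of $E(s,\beta)$. It does not lie on $[-1,1]$. We can thus choose a closed disc $\Gamma'$ in the annulus $1<|\xi|<e^{\beta s}$ such that $\Lambda>0$ on its image $\Gamma$ under (A.14). In Parts B and C we prove

$$
\max_{\gamma\in\Gamma}\|(\gamma-C)^{-1}\|_{\infty\to\infty}\ge N^{(1-\beta)/2-o(1)}. \tag{A.17}
$$

Take $\beta$ close to $\beta(s)$. For (a) choose $s$ with $\alpha(s)$ close to $\alpha_*$, and for (b) take $s=s_d$. Theorem 2 and Lemma 5 then complete the proof of Theorem 1.

### B. Layered networks

Take layers $k=0,\dots,L$ of sizes $N_k=\lceil2e^{2s(k-1)}+2e^{2sk}\rceil$, with $L$ maximal subject to $\sum N_k\le N$. Add the remaining neurons to layer $L$. Then $N\asymp e^{2sL}$.

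Connect every neuron of layer $k$ to every neuron of layer $k+1$ with the symmetric weight $2e^{2sk}/(N_kN_{k+1})$. Distribute the rest of each row sum equally over the other neurons of the same layer. This network is connected and has no autapses.

On vectors that are constant on layers, $C$ acts as a tridiagonal matrix $Q$. Its rows with $k<L$ do not depend on $L$, and as $k\to\infty$,

$$
Q_{k,k\pm1}\to\frac{e^{\pm s}}{2\cosh s},\qquad Q_{kk}\to0 .
$$

Fix $\gamma\in\Gamma$. The leading principal minors of $\gamma-Q$ obey a three-term recurrence whose limiting characteristic roots are $\xi^{\pm1}/(2\cosh s)$. The last step has bounded coefficients. Hence $|\det(\gamma-Q)|\le(|\xi|/(2\cosh s))^Le^{o(L)}$. By Cramer's rule,

$$
\big|(\gamma-Q)^{-1}_{0L}\big|=\frac{\prod_{k<L}Q_{k,k+1}}{|\det(\gamma-Q)|}\ge(e^s/|\xi|)^Le^{-o(L)} .
$$

This proves (A.17). ∎

### C. Regular graphs

Let $s=s_d$ and $k=\lfloor\log_{d-1}N\rfloor$, and fix a vertex $i$ with indicator vector $1_i$. The nonnegative vector $\mathcal N_k1_i$ has sum of order $N$. By (A.16), its squared $\ell^2$ norm is at most $N^{1+o(1)}$. By Cauchy–Schwarz, its support has $N^{1-o(1)}$ vertices. So for some $L\le k$, the set $S$ of vertices at distance exactly $L$ from $i$ has size $N^{1-o(1)}$.

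Fix a small $\nu>0$. For large $N$, the function

$$
H(\xi)=\xi^L(\gamma-1)\,1_S^T(\gamma-C)^{-1}1_i
$$

is holomorphic for $|\xi|\ge e^\nu$, including at infinity. Each vertex of $S$ is reached by a walk of length $L$ and by no shorter walk. Therefore

$$
H(\infty)=(2\cosh s)^L\,1_S^TC^L1_i\ge e^{-sL}|S|\ge N^{1/2-o(1)} .
$$

On $|\xi|=e^\nu$, the spectral theorem gives $|H|\lesssim e^{\nu L}N^{1/2}$.

Consider the exterior of this circle with $\Gamma'$ removed. Let $h_\nu$ be the harmonic measure of the boundary of $\Gamma'$, seen from infinity. It is positive and increases as $\nu$ decreases. Subharmonicity gives

$$
\log|H(\infty)|\le h_\nu\log\max_{\Gamma'}|H|+(1-h_\nu)\log\max_{|\xi|=e^\nu}|H| .
$$

Thus $\max_{\Gamma'}|H|\ge N^{1/2-O(\nu)-o(1)}$ for every small $\nu$. On $\Gamma'$ we have $|\xi|^L\le N^{\beta/2}$, and (A.17) follows. ∎

## Appendix IV: A solvable limit of the neuron model

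For small $h>0$ set

$$
a=\tau_w/h^2,\quad b=B/h,\quad I=aV_0,\quad \tau=h\tau',\quad \tau_s=h\tau_s',\quad \lambda=-J/\tau_s .
$$

Measure time in units of $h$ and put $W=h(w-I)$. Equation (1) becomes

$$
\dot V=-W-(J/\tau_s')u+O(h),\qquad \dot W=V-V_0+O(h),
$$

with smooth error terms. Let $h\to0$, then $\tau_s'\to0$, then $\tau'\to0$.

At $h=0$ the system is linear, and $Z=V-V_0+\mathrm iW$ rotates with unit angular velocity in the absence of input. A synaptic pulse acts on the next spike as a jump of $Z$ by $-Jc_{ij}/(1+\mathrm i\tau_s')$, up to terms exponentially small in $1/\tau_s'$. So the synchronous return map converges together with its derivative, $M(\gamma)$ converges, and the synaptic multiplier tends to $0$. In the limit, the values $Z_n$ just before the spikes at the times $t_n$ satisfy

$$
Z_{n+1}=e^{\mathrm i(t_{n+1}-t_n)}(Z_n-\Delta+\mathrm iB)-J\sum_jc_{ij}e^{\mathrm i(t_{n+1}-t_n^j)},\qquad \operatorname{Re}Z_n=V_{th}-V_0,
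$$

where $t_n^j$ are the presynaptic spike times.

Put $X=(\Delta+J-B)/2$, $D=(\Delta+J+B)/2$ and $V_0=V_{th}-X$. Then $Z_n=X-\mathrm iD$ is a synchronous solution of period $\pi/2$, with slope $\dot V=D>0$ at threshold. During a quarter rotation $\dot V$ changes sign at most once. Since $V$ starts below threshold and ends with positive slope, there is no earlier crossing.

Linearization, with $\delta Z_n=\mathrm iy_n$, gives

$$
y_n=D\theta_{n+1}+(X-\Delta-\gamma J)\theta_n,\qquad y_{n+1}=X\theta_{n+1}+(B-D)\theta_n .
$$

The two remaining multipliers therefore solve

$$
Dz^2-(\Delta+\gamma J)z+D-B=0 .
$$

Because $|D-B|<D$, the map $z\mapsto\gamma=(Dz+(D-B)/z-\Delta)/J$ sends $|z|>1$ bijectively onto the exterior of the ellipse (6). At $\gamma=1$ the roots are $1$ and $(D-B)/D$, and $\mu=B/J$. This proves (6) and (H) in the limit.

Near the limit, the orbit persists by the implicit function theorem. Hypothesis (H) persists near $\gamma=1$ because $\mu>0$, and elsewhere by compactness. Any fixed point with $\Lambda>0$ keeps this property. Hence (7), with $B$ small, gives the first part of the Corollary.

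For the second part, put $v=1-\cos\omega\in[0,2]$. In the limit,

$$
|K(e^{\mathrm i\omega})|^{-2}-1=\frac v{J^2}\Big[B^2(2-v)+(\Delta+J)^2v-2J(\Delta+J)\Big].
$$

If $B^2>J(J+\Delta)$, the bracket is positive at $v=0$ and $v=2$, and hence throughout. So $|K(e^{\mathrm i\omega})|^2\le1-c\omega^2$ for some $c>0$. This persists near the limit, since $|K|^2$ is even in $\omega$, equals $1$ at $\omega=0$, and converges in $C^2$. By the maximum principle and (4), $\Lambda<0$ on the open unit disc, so $\alpha_*=0$. The small parameters can be chosen to serve both values of $B$. ∎

## References

[1] L. M. Pecora and T. L. Carroll, *Master stability functions for synchronized coupled systems*, Phys. Rev. Lett. **80**, 2109 (1998).

[2] J. Ladenbauer, J. Lehnert, H. Rankoohi, T. Dahms, E. Schöll, and K. Obermayer, *Adaptation controls synchrony and cluster states of coupled threshold-model neurons*, arXiv:1305.4114.

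[3] M. Timme and F. Wolf, *The simplest problem in the collective dynamics of neural networks: Is synchrony stable?*, arXiv:0810.4472.

[4] D. Swaroop and J. K. Hedrick, *String stability of interconnected systems*, IEEE Trans. Autom. Control **41**, 349 (1996).

[5] M. Asllani and T. Carletti, *Topological resilience in non-normal networked systems*, Phys. Rev. E **97**, 042302 (2018).

[6] J. Fish and E. M. Bollt, *Non-normality, optimality and synchronization*, arXiv:2202.00156.

[7] E. Tegling, B. Bamieh, and H. Sandberg, *Scale fragilities in localized consensus dynamics*, arXiv:2203.11708.

[8] B. de Rijk, *Nonlinear stability and asymptotic behavior of periodic wave trains in reaction-diffusion systems against $C_{\rm ub}$-perturbations*, arXiv:2205.04272.

[9] J. Friedman, *A proof of Alon's second eigenvalue conjecture and related problems*, Mem. Amer. Math. Soc. **195**, no. 910 (2008).

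[10] V. M. Popov, *Hyperstability of Control Systems* (Springer, 1973).

[11] V. A. Liskevich and M. A. Perelmuter, *Analyticity of submarkovian semigroups*, Proc. Amer. Math. Soc. **123**, 1097 (1995).

[12] M. Haase, P. C. Kunstmann, and H. Vogt, *On the numerical range of generators of symmetric $L_\infty$-contractive semigroups*, Arch. Math. **107**, 553 (2016).

[13] A. Figà-Talamanca and M. A. Picardello, *Harmonic Analysis on Free Groups* (Dekker, 1983).

[14] E. Lubetzky and Y. Peres, *Cutoff on all Ramanujan graphs*, Geom. Funct. Anal. **26**, 1190 (2016).

[15] A. Kamber, *$L^p$-expander graphs*, Israel J. Math. **234**, 863 (2019).

[16] Y. Guo and W. A. Strauss, *Instability of periodic BGK equilibria*, Comm. Pure Appl. Math. **48**, 861 (1995).

[17] J. Bergh and J. Löfström, *Interpolation Spaces* (Springer, 1976), Sec. 5.3.
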